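# A Short Proof That Sampling Turns Crowd-Blending Privacy into Zero-Knowledge Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehrke, Hay, Lui, and Pass proved that a crowd-blending private mechanism becomes zero-knowledge private when its input is a random sample of a population, even if the sampling is biased and a few individuals are sampled with arbitrary probabilities. We derive their theorem from one inequality on the Boolean cube, which has a short inductive proof. The argument is self-contained. It treats large and small crowds together, and likewise uniform and biased sampling. It also gives better parameters and shows that no lower bound on the sampling probabilities is needed.

## 1 Introduction

Differential privacy [DMNS06] limits how much one person's data can influence the output of a mechanism. Crowd-blending privacy, due to Gehrke, Hay, Lui, and Pass [GHLP12], waives this limit for anyone whom the mechanism cannot tell apart from $k-1$ other people in the database. The waiver permits useful releases, such as exact counts for the large bins of a histogram. The main theorem of [GHLP12] justifies it for sampled data: sampling followed by a crowd-blending private mechanism satisfies zero-knowledge privacy [GLP11], a strengthening of differential privacy. Their Theorem 13 covers uniform sampling, and their Theorem 16 covers biased, or "robust", sampling.

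**The Original Proof.** The proof in [GHLP12] has two cases, according to how many people in the population blend with the individual being protected. A small crowd is handled by a Chernoff bound. For a large crowd, the proof conditions on the number $m$ of sampled crowd members and compares $m$ with $m+1$. Under robust sampling, this comparison requires:

- a smoothness lemma for the Poisson binomial distribution, proved by differentiating a ratio of symmetric polynomials and counting monomials;
- a draw-by-draw procedure from [CDL94] that couples the conditioned samples;
- two more Chernoff bounds.

We know of no simpler earlier proof of the full theorem.

**Related Work.** Li, Qardaji, and Su [LQS11] showed that uniform sampling followed by a suitable $k$-anonymization is differentially private. Bharadwaj and Cormode [BC21] gave a compact analysis of uniformly sampled histograms with a threshold, using a binomial likelihood ratio, a case split, and a Chernoff bound. Both results concern specific mechanisms. Lui and Pass [LP15] study the related notion of outlier privacy. Crowd-blending privacy is also presented in the lecture notes [Bog15], of which we have seen only the opening.

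### 1.1 One Individual at a Time

Our proof never conditions on the size of the sample. It reveals whether one crowd member was sampled, uses blending to compare the two outcomes, and recurses on the rest of the crowd. The error is tracked by the potential $2^{\alpha}(2/3)^{\beta}$, and the inductive step reduces to Bernoulli's inequality. Each step involves a single sampling probability, so bias causes no extra work. Small crowds are absorbed into the base case.

**Sources of the Ideas.** The exchange of the protected individual for a crowd member, the conditioning on whether that individual is sampled, and the simulator all come from [GHLP12]. The conditioning step is the usual argument for privacy amplification by sampling [KLN⁺08, LQS11]. The potential is an exponential moment of the kind used to prove Chernoff bounds [Che52], and induction on coordinates is a standard method for product measures (e.g., [Tal95]). Our contribution is a two-parameter induction hypothesis that carries out the exchange and the tail estimate in the same step.

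### 1.2 Improved Parameters

Robust sampling requires all but $\ell$ of the nonzero sampling probabilities to lie in an interval $[p,p']$. In the privacy parameter of [GHLP12], $e^\epsilon$ is multiplied by
$$\frac{p'}{p}\cdot\frac{(1-p)(2-p)}{(1-p')^2}.$$
This factor always exceeds $2$, and we replace it by $2$. The exponent in the additive error improves from order $(k-\ell)(1-p')^2$ to order $(k-\ell)(1-p')$. Neither of our parameters depends on $p$.

## 2 Preliminaries and Existing Privacy Definitions

We use the model and notation of [GHLP12]. *Databases* and *populations* are finite multisets over a universe $X$. Their elements, counted with multiplicity, are *individuals*, and $(D,t)$ denotes $D$ with $t$ added. A *mechanism* $San$ is a randomized algorithm on databases. If it is interactive, $San(D)$ should be read as the adversary's view.

For random variables $Z$ and $Z'$, the notation $Z\approx_{\epsilon,\delta}Z'$ means that every event $Y$ satisfies
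$$\Pr[Z\in Y]\le e^\epsilon\Pr[Z'\in Y]+\delta\quad\text{and}\quad \Pr[Z'\in Y]\le e^\epsilon\Pr[Z\in Y]+\delta.$$
We omit $\delta$ when it is $0$. The relation is preserved when the same randomized algorithm is applied to both sides, as one sees by fixing the algorithm's coins and averaging.

We say that $t$ *blends with* $u$ if $San(D,t)\approx_\epsilon San(D,u)$ for all databases $D$.

**Definition 1** ([GHLP12])**.** $San$ is **$(k,\epsilon)$-crowd-blending private** if $San(D)\approx_\epsilon San(D\setminus\{t\})$ whenever $t\in D$ blends with fewer than $k$ individuals of $D$, counting $t$ itself.

**Definition 2** ([GLP11], in the form used in [GHLP12])**.** Let $agg$ be a class of randomized algorithms. A mechanism $M$ on populations is **$(\epsilon,\delta)$-zero-knowledge private with respect to $agg$** if some $T\in agg$ has the following property. Each adversary $A$ has a simulator $S$ such that
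$$Out_A(A(z)\leftrightarrow M(\mathcal P))\approx_{\epsilon,\delta}S(z,T(\mathcal P\setminus\{t\}),|\mathcal P|)$$
for all populations $\mathcal P$, individuals $t\in\mathcal P$, and auxiliary strings $z$. The left side is what $A(z)$ outputs after accessing $M(\mathcal P)$.

For $\pi:X\to[0,1]$, the sample $Sam(\mathcal P,\pi)$ includes each $u\in\mathcal P$ independently with probability $\pi(u)$. Two classes $agg$ appear in [GHLP12]. Both consist of algorithms that sample individuals independently and then compute on the sample.

- In $iidRS(p)$, every sampling probability equals $p$.
- In $iRS(p,p',\ell)$, the probabilities may depend on the individual's data, and at most $\ell$ of them lie outside $\{0\}\cup[p,p']$.

## 3 The Main Theorem

The following statement covers uniform and robust sampling. In Section 3.1 we check that it implies both theorems of [GHLP12].

**Theorem 3** (Independent Sampling + Crowd-Blending Privacy ⇒ Zero-Knowledge Privacy)**.** *Let $San$ be $(k,\epsilon)$-crowd-blending private, let $\ell$ be an integer with $0\le\ell<k-1$, and let $p'\in(0,1)$. Let $\pi:X\to[0,1]$ and $p_{\max}=\sup_{u\in X}\pi(u)$. Consider the populations in which at most $\ell$ individuals $u$ have $\pi(u)>p'$.*

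*On these populations, $San_{zk}(\mathcal P)=San(Sam(\mathcal P,\pi))$ is $(\epsilon^*,\delta^*)$-zero-knowledge private with respect to any class containing $Sam(\cdot,\pi)$, where*
$$\epsilon^*=\ln\big(2e^\epsilon p_{\max}+1-p_{\max}\big),\qquad \delta^*=p_{\max}\min\Big\{1,\frac{(8/9)^\kappa}{\kappa}\Big\},\qquad \kappa=\frac{(k-\ell-1)(1-p')}{2}.$$

The proof uses one supporting lemma. For bit vectors $x$ and $y$, write $x\to y$ if $y$ is obtained from $x$ by changing a single $0$ to $1$. In the application, $x$ records which members of the crowd of an individual $t$ were sampled. Hypothesis (a) will say that an unsampled member can stand in for $t$, and hypothesis (b) that $t$ is ignored when few members were sampled.

**Lemma 4** (Comparison of two functions on the cube)**.** *Let $n\ge0$ and $q_1,\dots,q_n\in[0,1]$, and let $\mathbb E$ denote expectation over independent bits $x_i$ with $\Pr[x_i=1]=q_i$. Let $\alpha,\beta$ be real numbers, at least one of them positive. Suppose that $F,G:\{0,1\}^n\to[0,1]$ satisfy*

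*(a) $G(x)\le F(y)$ whenever $x\to y$;*

*(b) $G(x)\le F(x)$ whenever both $\sum_{i:x_i=0}q_i<\alpha$ and $\sum_{i:x_i=1}(1-q_i)<\beta$.*

*Then*
$$\alpha\,\mathbb EG-\beta\,\mathbb EF\le 2^\alpha(2/3)^\beta.$$

Informally, we owe $\alpha$ units of $G$ and hold $\beta$ units of $F$ with which to pay. By (a), we may use $F$ on the half-cube $x_n=1$ to pay for $G$ on the half-cube $x_n=0$. We do so in such a way that the debt falls by $q_n$ if $x_n=0$, and the funds fall by $1-q_n$ if $x_n=1$. The two fall equally on average, so funds well above the debt are unlikely to run out first. If the coordinates run out while debt and funds both remain, (b) lets us pay directly. The formal proof follows.

*Proof of Lemma 4.* We use induction on $n$, for all $\alpha$ and $\beta$ simultaneously.

If $\alpha\le0$, then $\beta>0$ and the left side is at most $0$. So assume $\alpha>0$.

If $\beta\le0$, the left side is at most $\alpha-\beta$, because $F,G\le1$. If $\beta>0$ and $n=0$, then (b) gives $G\le F$, so the left side is at most $\max\{\alpha-\beta,0\}$. Both cases are settled by
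$$\max\{\alpha-\beta,0\}\le(3/2)^{\alpha-\beta}\le2^\alpha(2/3)^\beta.$$
The first inequality holds because $(3/2)^s\ge e^{s/e}\ge s$ for $s\ge0$.

Now let $\alpha,\beta>0$ and $n\ge1$. Put $q=q_n$, and let $F_j,G_j$ be the restrictions of $F,G$ to $x_n=j$. By (a), $\mathbb EG_0\le\mathbb EF_1$. Adding the nonnegative quantity $q(1-q)(\mathbb EF_1-\mathbb EG_0)$ to the left side and regrouping gives
$$\alpha\,\mathbb EG-\beta\,\mathbb EF\le q\Big[\alpha\,\mathbb EG_1-\big(\beta-(1-q)\big)\mathbb EF_1\Big]+(1-q)\Big[(\alpha-q)\,\mathbb EG_0-\beta\,\mathbb EF_0\Big].$$
The pair $F_1,G_1$ satisfies the hypotheses with parameters $(\alpha,\beta-(1-q))$, and the pair $F_0,G_0$ satisfies them with parameters $(\alpha-q,\beta)$. By induction, the right side is at most
$$2^\alpha(2/3)^\beta\Big[q\,(3/2)^{1-q}+(1-q)\,(1/2)^q\Big].$$
Bernoulli's inequality states that $r^s\le1+s(r-1)$ for $r>0$ and $s\in[0,1]$. It bounds the last bracket by
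$$q\Big(1+\frac{1-q}{2}\Big)+(1-q)\Big(1-\frac q2\Big)=1.\qquad\square$$

To obtain the theorem, we apply the lemma once in each direction to compare the sample without $t$ to the same sample with $t$ added. We then account for the probability that $t$ is sampled.

*Proof of Theorem 3.* Take $T=Sam(\cdot,\pi)$. The simulator runs $A(z)$ against $San$ on the sample $T(\mathcal P\setminus\{t\})$ that it receives, and returns the output of $A$. It therefore suffices to prove
$$San_{zk}(\mathcal P)\approx_{\epsilon^*,\delta^*}San_{zk}(\mathcal P\setminus\{t\}).\tag{1}$$

Fix $\mathcal P$, $t\in\mathcal P$, and an event $Y$. Let $u_1,\dots,u_n$ be the individuals of $\mathcal P\setminus\{t\}$ who blend with $t$. For $x\in\{0,1\}^n$, let $D_x$ consist of the $u_i$ with $x_i=1$, together with the random sample $Sam(\mathcal P\setminus\{t,u_1,\dots,u_n\},\pi)$. Define
$$f(x)=\Pr[San(D_x)\in Y],\qquad g(x)=\Pr[San(D_x,t)\in Y].$$
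The following two facts hold for each fixed outcome of that random sample, and hence also on average.

(i) *If $x\to y$, then $g(x)$ and $f(y)$ are within a factor $e^\epsilon$ of each other.* Indeed, $D_y=(D_x,u_i)$ for some $i$, and $u_i$ blends with $t$.

(ii) *If $\sum_{i:x_i=1}(1-\pi(u_i))<2\kappa$, then $g(x)$ and $f(x)$ are within a factor $e^\epsilon$ of each other.* Indeed, any $k-1$ individuals would contribute at least $(k-1-\ell)(1-p')=2\kappa$ to the sum. So $x$ has at most $k-2$ ones, and Definition 1 applies to $t$ in the database $(D_x,t)$.

Let $a=\mathbb Ef$ and $b=\mathbb Eg$, where the bits are independent with $\Pr[x_i=1]=\pi(u_i)$. Write $\bar x$ for the bitwise complement of $x$. We apply Lemma 4 with $\alpha=\kappa$ and $\beta=2\kappa$ to each of the following choices:
$$\begin{aligned}
q_i&=\pi(u_i), & G(x)&=g(x), & F(x)&=\min\{1,e^\epsilon f(x)\};\\
q_i&=1-\pi(u_i), & G(x)&=f(\bar x), & F(x)&=\min\{1,e^\epsilon g(\bar x)\}.
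\end{aligned}$$
In both cases (a) follows from (i), since $x\to y$ is equivalent to $\bar y\to\bar x$. Hypothesis (b) follows from (ii). For the first choice, the sum that (b) bounds by $\beta$ is the sum in (ii) at $x$. For the second, the sum that (b) bounds by $\alpha$ is the sum in (ii) at $\bar x$.

Since $2^\kappa(2/3)^{2\kappa}=(8/9)^\kappa$ and $a,b\in[0,1]$, dividing by $\kappa$ gives
$$b\le2e^\epsilon a+\delta_0\quad\text{and}\quad a\le2e^\epsilon b+\delta_0,\qquad\text{where }\delta_0=\min\{1,(8/9)^\kappa/\kappa\}.$$
Equivalently, $|a-b|\le(2e^\epsilon-1)\min\{a,b\}+\delta_0$.

The event $Y$ has probability $a$ under $San_{zk}(\mathcal P\setminus\{t\})$, and probability $c=(1-\pi(t))a+\pi(t)b$ under $San_{zk}(\mathcal P)$. As $c$ lies between $a$ and $b$, we have $\min\{a,b\}\le\min\{a,c\}$. Therefore
$$|a-c|=\pi(t)\,|a-b|\le p_{\max}\big((2e^\epsilon-1)\min\{a,c\}+\delta_0\big)=(e^{\epsilon^*}-1)\min\{a,c\}+\delta^*.$$
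This proves (1). $\square$

### 3.1 The Original Statements for Uniform and Robust Sampling

The next two corollaries are Theorems 13 and 16 of [GHLP12], with $1/36$ as the constant that those statements leave inside $\Omega(\cdot)$. Only a comparison of parameters remains. We use $8/9\le e^{-1/9}$, and also $\kappa\ge(k-\ell)(1-p')/4$, which holds because $k-\ell\ge2$.

**Corollary 5** (Uniform sampling)**.** *Let $San$ be $(k,\epsilon)$-crowd-blending private with $k\ge2$, and let $\pi$ be the constant $p\in(0,1)$. Then $San_{zk}$ is $(\epsilon_{zk},\delta_{zk})$-zero-knowledge private with respect to $iidRS(p)$, where*
$$\epsilon_{zk}=\ln\Big(p\cdot\frac{2-p}{1-p}\,e^\epsilon+1-p\Big),\qquad\delta_{zk}=e^{-k(1-p)^2/36}.$$

*Proof.* Use Theorem 3 with $\ell=0$ and $p'=p$, so that every population qualifies. Since $\frac{2-p}{1-p}\ge2$, we have $\epsilon^*\le\epsilon_{zk}$. If $\kappa\ge1$, then $\delta^*\le e^{-\kappa/9}$. If $\kappa<1$, then $\delta^*\le p\le e^{-(1-p)}$. In either case $\delta^*\le e^{-\kappa(1-p)/9}\le\delta_{zk}$. $\square$

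For robust sampling, [GHLP12] takes populations to be subsets of $X$, and the next corollary follows that convention.

**Corollary 6** (Robust sampling)**.** *Let $San$ be $(k,\epsilon)$-crowd-blending private, let $0<p\le p'<1$, and let $\pi:X\to[0,1]$ have supremum $p_{\max}$. Suppose that $\ell=|\{u\in X:\pi(u)\notin\{0\}\cup[p,p']\}|$ is less than $k-1$. Then $San_{zk}$ is $(\epsilon_{zk},\delta_{zk})$-zero-knowledge private with respect to $iRS(p,p',\ell)$, where*
$$\epsilon_{zk}=\ln\Big(p_{\max}\cdot\frac{p'}{p}\frac{(1-p)(2-p)}{(1-p')^2}\,e^\epsilon+1-p_{\max}\Big),$$
$$\delta_{zk}=\max\Big\{\frac{p_{\max}}{p},\frac{p_{\max}}{1-p'}\Big\}\,e^{-(k-\ell)(1-p')^2/36}.$$

*Proof.* Every population qualifies for Theorem 3, and $Sam(\cdot,\pi)\in iRS(p,p',\ell)$. We have $\epsilon^*\le\epsilon_{zk}$ because
$$\frac{p'}{p}\frac{(1-p)(2-p)}{(1-p')^2}\ge\frac{2-p}{1-p}\ge2.$$
Considering $\kappa\ge1$ and $\kappa<1$ separately shows that
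$$\delta^*\le\tfrac98\,p_{\max}(8/9)^\kappa\le\tfrac98\,p_{\max}\,e^{-(k-\ell)(1-p')/36}.$$
This is at most $\delta_{zk}$, since $p+(1-p')\le1$ forces $\max\{1/p,1/(1-p')\}\ge2$. $\square$

**Remark.** For uniform sampling with $p\ge1/2$, the order $k(1-p)$ of the exponent in Theorem 3 cannot be improved. Fix a nonempty proper subset $B\subset X$, and let $San$ report whether at least $k$ individuals of its input lie in $B$. This mechanism is $(k,0)$-crowd-blending private. Suppose $San_{zk}$ is $(\epsilon',\delta)$-zero-knowledge private, and let the adversary output the report.

Take a population consisting of $t$ and $k-1$ individuals in $B$. The simulator's input does not depend on $t$. If $t\notin B$, the report is never "yes", so the simulator says "yes" with probability at most $\delta$. If $t\in B$, the report is "yes" with probability $p^k$. Hence $(e^{\epsilon'}+1)\,\delta\ge p^k\ge e^{-2k(1-p)}$.
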